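# Superconvergence of Quadratic V-Functions in Trajectory-based Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based policy optimization either linearizes the system dynamics or, as in the MOTO algorithm, propagates a least-squares quadratic V-Function backward in time. Both approximations are biased on non-linear systems. We determine how much return the second one loses. For smooth systems with noise of size $\sigma$ and horizon $T$, MOTO with exact regressions and a V-Function of degree $m\ge2$, started near a local optimum, ends within $O(T\sigma^{4m-2})$ of the locally best linear policy. The constants do not depend on the horizon when the closed loop is contractive. A quadratic V-Function thus loses $O(T\sigma^6)$, where its approximation error suggests $T\sigma^4$ and where linearized dynamics can lose $T\sigma^2/4$. The reason is that the gradient bias scales with the square of the approximation error. The exponent is tight for every $m$. Among fixed noise distributions with infinite support and finite moments, it holds if and only if the first $2m+1$ moments are Gaussian.

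## 1. Introduction

Trajectory optimization algorithms such as iLQG (Todorov and Li, 2005) and the optimizer of Levine and Abbeel (2014) update a linear controller using a linear model of the dynamics. Akrour et al. (2016) proposed MOTO to avoid the resulting bias. MOTO has a bias of its own, since its regression targets contain a quadratic V-Function fitted recursively in time. Its authors warn that this error may accumulate over the time-steps, find experimentally that MOTO is nevertheless more robust to non-linearities than linearization, and suggest richer V-Functions as an extension. We ask how much return the quadratic V-Function costs, and hence how much a richer one could recover.

A first estimate is easy. If states fluctuate at scale $\sigma$, a quadratic fit has error $\sigma^3$. The return has curvature $\sigma^2$ in the feedback gains, so one expects an error of $\sigma$ in the gains and a loss of $\sigma^4$. This is also the order of classical small-noise guarantees (Fleming, 1971).

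We show in Sec. 5 that under Gaussian noise the loss is $O(\sigma^6)$ per time-step, uniformly in the horizon, and that each additional degree of the V-Function gains four more powers of $\sigma$. The result concerns the iterates of the constrained update, for every KL bound and every entropy reduction rate. It does not assume Gaussian state distributions. Its main ingredient (Sec. 4) is that a least-squares residual of size $\sigma^{m+1}$ is orthogonal, up to $O(\sigma^{2m+2})$, to every smooth function of the trajectory.

Sec. 7 gives matching lower bounds. On one task, linearization loses $T\sigma^2/4$ while MOTO loses about $\frac{49}{64}T\sigma^6$. If any of the first five moments of the noise is not Gaussian, the loss $\sigma^4$ does occur. All results concern exact regressions and small noise near a local optimum. Sampling error is not addressed.

## 2. Notation

Consider the system $s_1=f_0(z_0)$, $s_{t+1}=f_t(s_t,a_t,z_t)$ with rewards $r_t(s_t,a_t)$ for $t\le T$ and noise $z$ of size $\sigma\le1$. A linear-Gaussian policy is written
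$$a_t=K_ts_t+k_t+\Lambda_t^{1/2}\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I),$$
so that its covariance is $\Sigma_t=\sigma^2\Lambda_t$. Let $\theta_t$ be the matrix $[k_t,K_t]$. With $|\cdot|$ the Euclidean norm, set $\|k\|=\max_t|k_t|$, $\|K\|=\max_t|K_t|$ and $\|\theta\|=\max(\|k\|,\|K\|)$. The $L^p$ norm is $\|\cdot\|_p$. The return of a policy is $J(\pi)$, and $J(\theta)$ is the return when $\Lambda=0$.

We center the coordinates on a locally optimal trajectory of the noise-free system and absorb its optimal linear feedback into the action. This changes neither the policy class nor the algorithm. Let $Q_t^\theta$ be the Q-Function of $\theta$ when $z=0$ and $\xi=0$.

**Assumption 1.** There are constants $\gamma<1$, $\mu>0$ and $L_1,L_2,\dots$ such that for all $t$:

1. $f_t$ and $r_t$ are smooth, $f_t(0)=0$ and $\|\partial_sf_t\|_{\rm op}\le\gamma$. For $n\ge1$, $|D^nf_t|\le L_n$ and $|D^nr_t(x)|\le L_n(1+|x|)^{L_n}$.
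2. At the origin, $\partial_aQ^0_t=0$, $\partial_s\partial_aQ_t^0=0$ and $H_t:=-\partial_a^2Q_t^0\succeq\mu I$.
3. Under the policy $a\equiv0$ and at $z=0$, $D_zs_t\,D_zs_t^\top\succeq\mu I$.

Item 2 is the second-order optimality condition in these coordinates. Item 3 says that the noise reaches all directions of the state. For a fixed horizon, $\gamma<1$ can always be obtained by rescaling each $s_t$, so it is needed only for uniformity in $T$.

Fix the degree $m\ge2$ of the V-Function, and let $\kappa_j$ denote the $j$-th cumulant.

**Assumption 2.** The scalar coordinates $z_i$ of the noise are independent and centered, with variance $\sigma^2$ and $\|z_i\|_p\le L_p\sigma$ for integers $p\ge1$. Moreover $|\kappa_j(z_i)|\le L_j\sigma^{\min(2j-2,\,2m+2)}$ for $j\ge3$.

This covers $z_i=\sigma w_i$ whenever $w_i$ has finite moments and shares the first $2m+1$ with $\mathcal N(0,1)$. It also covers averages of $\sigma^{-2}$ independent copies of any standardized variable with finite moments.

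Given the current policy, the policy evaluation of MOTO starts from $\tilde V_{T+1}=0$ and sets
$$\hat Q_t(s,a)=r_t(s,a)+\mathbb E\,\tilde V_{t+1}(f_t(s,a,z_t)).$$
Then $\tilde V_t$ is the least-squares fit of $\hat Q_t(s_t,a_t)$ by a polynomial of degree at most $m$ in $s_t$, and $\tilde Q_t$ is its fit by a quadratic in $(s_t,a_t)$. Both fits are exact, unregularized and taken under the trajectory distribution of the policy. The original algorithm has $m=2$.

At each time-step, the policy update maximizes the expectation of $\tilde Q_t$ subject to an expected KL of at most $\epsilon>0$ and an entropy reduction of at most $\beta_0>0$. This problem involves only two moments of $s_t$, so replacing the state distribution by its Gaussian fit has no effect on it.

Constants in $O(\cdot)$, and constants named $C$, may depend on $m$, the dimensions, the constants of the assumptions and an upper bound on the $\Lambda_t$. They never depend on $T,t,\sigma,\epsilon$ or $\beta_0$. We write $\rho=\sigma+\|\theta\|$.

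## 3. The Policy Update as an Averaging Scheme

We first identify the greedy policy of $\tilde Q_t$, and then show that the constrained update averages past greedy policies.

### 3.1 Greedy Policy

For a random vector $F$, let $\mathcal L_t[F]=[b,B]$ be the coefficients of its affine regression on $s_t$,
$$B=\mathrm{Cov}(F,s_t)\,\mathrm{Cov}(s_t)^{-1},\qquad b=\mathbb EF-B\,\mathbb Es_t.\tag{1}$$

**Lemma 1.** *Let $\Lambda_t\succ0$, $\hat H_t=-\mathbb E\,\partial_a^2\hat Q_t(s_t,a_t)$ and $\hat N_t=\mathcal L_t[\partial_a\hat Q_t(s_t,a_t)]$. Then $\partial_a^2\tilde Q_t=-\hat H_t$. If $\hat H_t\succ0$, the greedy policy of $\tilde Q_t$ has parameter $\hat\theta_t=\theta_t+\hat H_t^{-1}\hat N_t$.*

**Proof.** The residual $\hat Q_t-\tilde Q_t$ is orthogonal to $\xi_t$, $\xi_ts_t^\top$ and $\xi_t\xi_t^\top-\sigma^2I$, which are quadratics in $(s_t,a_t)$. Gaussian integration by parts in $\xi_t$ shows that its action gradient is orthogonal to $1$ and $s_t$, and that its action Hessian has mean zero. Hence $\partial_a^2\tilde Q_t=-\hat H_t$, and the affine map $s\mapsto\partial_a\tilde Q_t(s,K_ts+k_t)$ has coefficients $\hat N_t$. Solving $\partial_a\tilde Q_t=0$ gives $\hat\theta_t$. ∎

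### 3.2 Successive Updates

Fix $t$, drop it from the notation, and let $P^i=(\Sigma^i)^{-1}$ at iteration $i$. The update is a convex problem for which the current policy is strictly feasible. When $\hat H^i\succ0$, its solution (Akrour et al., 2016, Sec. 3.2) is
$$P^{i+1}=\frac{\eta P^i+\hat H^i}{\eta+\omega},\qquad P^{i+1}\theta^{i+1}=\frac{\eta P^i\theta^i+\hat H^i\hat\theta^i}{\eta+\omega}.\tag{2}$$
Here $\eta,\omega\ge0$ are the multipliers of the KL and entropy constraints, and $\eta+\omega>0$.

**Lemma 2.** *Suppose that $\Lambda^0,\hat H^0,\dots,\hat H^{i-1}$ have their eigenvalues in $[1/h,h]$. Then $\Lambda^i\preceq h^3I$ and*
$$\theta^i=\Omega_0^i\theta^0+\sum_{j=1}^i\Omega^i_j\hat\theta^{j-1},\qquad\sum_j\Omega_j^i=I,\qquad\sum_j\|\Omega_j^i\|_{\rm op}\le h^2.$$
*Suppose further that this holds for all $i$, and that the $\hat\theta^i$ and the second moments of the state stay bounded. Then $\Lambda^i\to0$, and $\Omega^i_j\to0$ for each fixed $j$.*

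**Proof.** Let $M_0=(\Lambda^0)^{-1}$ and $M_j=\hat H^{j-1}$. By Eq. (2), $P^i=\sum_jc_j^iM_j$ with scalars $c_j^i\ge0$ that are non-increasing in $i\ge j$. The representation holds with $\Omega_j^i=c_j^i(P^i)^{-1}M_j$. The eigenvalues of $P^i$ lie between $h^{-1}\sum_jc^i_j$ and $h\sum_jc_j^i$. This bounds both the sum of the weights and the condition number of $P^i$ by $h^2$.

If $\omega=0$ then $P^{i+1}\succeq P^i$. If $\omega>0$ the entropy constraint is active and $\det P^{i+1}=e^{2\beta_0}\det P^i$. So $\det P^i$ is non-decreasing, which gives $\Lambda^i\preceq h^3I$.

Suppose $\det P^i$ stayed bounded. Then eventually $\omega=0$ and $P^{i+1}=P^i+\hat H^i/\eta$, so $\eta\to\infty$. By Eq. (2), the KL between successive policies would tend to zero, although $\eta>0$ forces it to equal $\epsilon$. Hence $(P^i)^{-1}\to0$, and both limits follow. ∎

In particular, for any fixed matrix $y$,
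$$\limsup_i|\theta^i-y|\le h^2\limsup_i|\hat\theta^i-y|.\tag{3}$$
The same holds for any subset or rescaling of the columns.

## 4. Bias of the Policy Evaluation

Let $G_t=\nabla_{k_t}\sum_ur_u(s_u,a_u)$ be the gradient of the total reward along a trajectory, so that $\nabla_{\theta_t}J=\mathbb E[G_t(1,s_t^\top)]$. This section compares $\hat N_t=[\hat b_t,\hat B_t]$ with its unbiased counterpart $N_t=\mathcal L_t[G_t]=[b_t,B_t]$.

### 4.1 Cumulants of a Trajectory

Let $Z=(z,\xi)$, and regard states and actions as functions of $(Z,\theta)$ with $\Lambda$ fixed. Choose $\delta_0>0$ with $\gamma+L_1\delta_0\le\bar\gamma:=(1+\gamma)/2$, and constants $L'_p\ge\|Z_i/\sigma\|_p$. For a smooth function $F(Z,\theta)$ define
$$[F]_{n,p}=\sum_{i_1,\dots,i_n}\sup\|\partial_{i_1}\cdots\partial_{i_n}F(Z',\theta)\|_p.$$
The indices run over all coordinates of $(Z,\theta)$. The supremum is over $\|\theta\|\le\delta_0$ and over all random vectors $Z'$ with $\|Z_i'\|_q\le L_q'$ for all $i,q$.

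We call $F$ *tame* if $[F]_{n,p}=O(1)$ for each $n\ge0$ and $p\ge1$. By the Leibniz and chain rules and Hölder's inequality, tameness is preserved by products, by partial derivatives, and by composition with smooth functions that are polynomially bounded along with their derivatives.

**Lemma 3.** *The functions $s_t$, $a_t$ and $G_t$ are tame. For a constant $\tilde\gamma<1$ and all $u>t$, so is $\tilde\gamma^{\,t-u}\partial_{\theta_t}s_u$.*

The proof is given in Appendix A. By Taylor's formula with integral remainder, a tame $F$ satisfies $\|F(Z,\theta)-F(0,0)\|_p=O(\rho)$. It also differs by $O(\sigma^n)$ in $L^p$ from its Taylor polynomial of degree $n-1$ in $Z$, whose coefficients have absolute sum $O(1)$.

**Lemma 4.** *The joint cumulant of tame $F_1,\dots,F_n$ is $O(\sigma^{\min(2n-2,\,2m+2)})$. Moreover*
$$\mathrm{Cov}(F_1,F_2)=\sigma^2D_ZF_1(0,\theta)\,D_ZF_2(0,\theta)^\top+O(\sigma^3).\tag{4}$$

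**Proof.** Eq. (4) follows from the first-order expansion. For the first claim let $n\ge2$, and expand each $F_j$ with remainder $O(\sigma^{2m+2})$. By multilinearity it suffices to treat $n$ non-constant monomials in $Z$.

By the formula of Leonov and Shiryaev (1959), their joint cumulant is a sum over those partitions of their factors that connect the $n$ monomials. Each partition contributes the product of the joint cumulants of its blocks. A block of size $j$ contributes zero unless all its factors are the same coordinate, and then it contributes $O(\sigma^{\min(2(j-1),\,2m+2)})$. Connecting $n$ monomials requires the numbers $j-1$ to sum to at least $n-1$. ∎

In particular $\|s_t\|_p=O(\rho)$, and $\mathrm{Cov}(s_t)\succeq\mu\sigma^2I/2$ when $\rho$ is below a constant.

### 4.2 The Regression Residual

The next lemma is the source of the doubled exponent.

**Lemma 5.** *Let $g$ be smooth with $|D^ng(x)|\le C_n(1+|x|)^{C_n}$ for $n\ge1$. Let $e=g-\Pi g$, where $\Pi g$ is the least-squares fit of degree $m$ under the distribution of $s_t$. If $\rho$ is small enough, the fit is unique, and for every tame $F$ and every multi-index $\beta$ with $|\beta|\le2$,*
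$$\mathbb E[\partial^\beta e(s_t)\,F]=O(\sigma^{2m+2-2|\beta|}).\tag{5}$$
*Furthermore $D^je(0)=O(\rho)$ for $1\le j\le m$.*

**Proof.** Write $X=s_t$, $\bar x=\mathbb EX$ and $U=(X-\bar x)/\sigma$. Define the Appell polynomials $W_\alpha$ of $X$ by the formal power series
$$\sum_\alpha W_\alpha(x)\frac{\lambda^\alpha}{\alpha!}=\frac{\exp(\lambda^\top x)}{\mathbb E\exp(\lambda^\top X)}.$$
They have bounded coefficients and leading term $x^\alpha$, and $\partial^\beta W_\alpha$ is a constant multiple of $W_{\alpha-\beta}$ or zero. Also $\sigma^{-|\alpha|}W_\alpha(X)$ is the corresponding Appell polynomial of $U$.

Multiply the series by $F$ and take expectations at $x=X$. The result is the derivative at $\nu=0$ of $\log\mathbb E\exp(\lambda^\top X+\nu F)$. Thus $\mathbb E[W_\alpha(X)F]$ is the joint cumulant of $F$ and $|\alpha|$ coordinates of $X$, and Lemma 4 gives
$$\mathbb E[W_\alpha(X)F]=O(\sigma^{\min(2|\alpha|,\,2m+2)}).\tag{6}$$

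Expanding $g$ at $\bar x$ to degree $2m+1$, we can write
$$e=\sum_{|\alpha|\le2m+1}c_\alpha W_\alpha+R,\qquad\|\partial^\beta R(X)\|_p=O(\sigma^{2m+2-|\beta|}).\tag{7}$$
The coefficients with $|\alpha|>m$ do not involve $\Pi g$ and are $O(1)$. The others are determined by the normal equations $\mathbb E[e(X)W_{\alpha'}(X)]=0$ for $|\alpha'|\le m$. Since $W_{\alpha'}(X)$ is tame, Eq. (6) turns these into
$$\sum_{|\alpha|\le m}M_{\alpha'\alpha}\,\sigma^{2|\alpha|}c_\alpha=O(\sigma^{2m+2}),\qquad M_{\alpha'\alpha}=\sigma^{-2|\alpha|}\,\mathbb E[W_\alpha(X)W_{\alpha'}(X)].$$

We claim that $M^{-1}=O(1)$. By Eq. (6), all entries are $O(1)$. Exchanging the roles of $\alpha$ and $\alpha'$ shows that those with $|\alpha'|>|\alpha|$ are $O(\sigma^2)$. Those with $|\alpha'|=|\alpha|$ are fixed polynomials in the cumulants of $U$ of order at most $2m$. By Lemma 4, the cumulants of orders $3,\dots,2m$ are $O(\sigma)$. Each diagonal block is therefore within $O(\sigma)$ of a Gram matrix of Hermite polynomials of $\mathcal N(0,\mathrm{Cov}\,U)$. These Gram matrices are uniformly positive definite, because $\mathrm{Cov}\,U$ ranges over a compact set of positive definite matrices. So $M$ is within $O(\sigma)$ of a block triangular matrix with bounded inverse, which proves the claim.

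It follows that the fit is unique and that
$$c_\alpha=O(\sigma^{2m+2-2|\alpha|})\qquad(|\alpha|\le m).$$
Now apply $\partial^\beta$ to Eq. (7) and use Eq. (6) term by term. Every term is $O(\sigma^{2m+2-2|\beta|})$, which is Eq. (5).

Finally, $W_\alpha(\bar x)=O(\sigma^{|\alpha|})$, so Eq. (7) gives $D^je(\bar x)=O(\sigma)$ for $j\le m$. The derivatives of $e$ are bounded near the origin and $\bar x=O(\rho)$, which gives the last claim. ∎

### 4.3 Backward Propagation

Lemma 5 concerns a single regression. We now show that the errors of successive regressions do not accumulate.

**Lemma 6.** *If $\rho$ is small enough, then for every $t$,*
$$\hat B_t-B_t=O(\sigma^{2m-2}),\qquad\hat b_t-b_t=O(\rho\,\sigma^{2m-2}),\qquad\hat H_t-H_t=O(\rho).$$

**Proof.** Let $g_t(s)=\mathbb E[\hat Q_t(s,K_ts+k_t+\Lambda_t^{1/2}\xi_t)]$, so that $\tilde V_t=\Pi g_t$.

We first bound the operator norms $n_{t,j}=\|D^j\tilde V_t(0)\|$ for $1\le j\le m$. Put $n_t=\sum_jn_{t,j}$. The function $g_t/(1+n_{t+1})$ satisfies the hypothesis of Lemma 5. Hence the derivatives of $\tilde V_t$ at zero are within $O(\rho)(1+n_{t+1})$ of those of $g_t$, and so of those of $r_t(s,0)+\tilde V_{t+1}(f_t(s,0,0))$. By the chain rule,
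$$n_{t,j}\le\gamma^jn_{t+1,j}+C\sum_{l<j}n_{t+1,l}+C\rho\,n_{t+1}+C.$$
For $0<\nu<1$, the weighted sum $S_t=\sum_j\nu^jn_{t,j}$ therefore satisfies
$$S_t\le(\gamma+C\nu+C\rho\nu^{-m})S_{t+1}+C.$$
Choosing $\nu$ and then $\rho$ small gives $n_t=O(1)$. Lemma 5 thus applies to all the residuals $e_t=g_t-\tilde V_t$ with common constants.

Next vary $\theta_t$ alone, keeping the functions $\tilde V_u$, $\hat Q_u$ and $e_u$ frozen. By telescoping,
$$J=\sum_{u<t}\mathbb E\,r_u(s_u,a_u)+\mathbb E\,\hat Q_t(s_t,a_t)+\sum_{u>t}\mathbb E\,e_u(s_u).\tag{8}$$
Differentiating once and using Lemma 3 and Eq. (5),
$$\mathbb E\big[(G_t-\partial_a\hat Q_t)(1,s_t^\top)\big]=\sum_{u>t}\mathbb E\big[De_u(s_u)\,\partial_{\theta_t}s_u\big]=\sum_{u>t}O(\tilde\gamma^{\,u-t}\sigma^{2m})=O(\sigma^{2m}).$$
The first two claims follow from Eq. (1).

Differentiating Eq. (8) twice in $k_t$ gives in the same way $\mathbb E\,\partial_{k_t}G_t+\hat H_t=O(\sigma^{2m-2})$. The third claim follows because $\partial_{k_t}G_t$ is tame and equals $-H_t$ at the origin. ∎

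## 5. Return of the Limit Policies

To convert a bias into a loss of return, we need the behavior of $N$ near the optimum.

**Lemma 7.** *For small $\sigma$ we have $N_t=O(\sigma)$ at $\theta=0$. Let $\Delta$ denote differences between two parameters $\theta,\theta'$ with the same $\Lambda$, and let $\rho=\sigma+\max(\|\theta\|,\|\theta'\|)$ be small enough. Then*
$$|\Delta b_t+H_t\Delta k_t|\le C\rho\|\Delta\theta\|,\qquad|\Delta B_t+H_t\Delta K_t|\le C\|\Delta k\|+C\rho\|\Delta\theta\|.$$

The proof is given in Appendix B. Together with Lemmas 2 and 6, it yields the main result.

**Theorem 8.** *Let Assumptions 1 and 2 hold and let $\lambda\ge1$. There are constants $\delta,c,C>0$, independent of $T$, $\epsilon$ and $\beta_0$, such that the following holds for $\sigma\le\delta^2$.*

*The return $J(\theta)$ has a unique maximizer $\theta^*$ on $\mathcal U=\{\|k\|\le\delta^{3/2},\ \|K\|\le\delta\}$. If $\theta^0\in c\,\mathcal U$ and $\lambda^{-1}I\preceq\Lambda_t^0\preceq\lambda I$, the iterates $\pi^i$ of MOTO stay in $\mathcal U$, their covariances tend to zero, and*
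$$\limsup_{i\to\infty}\big(J(\theta^*)-J(\pi^i)\big)\le C\,T\sigma^{4m-2}.$$

**Proof.** The $H_t$ are bounded, by Lemma 3 with $\Lambda=0$. Choose a constant $h\ge\lambda$ such that their eigenvalues lie in $[2/h,h/2]$. We use the previous lemmas with the bound $\Lambda_t\preceq h^3I$, and take $c=h^{-2}$.

*The optimum.* Let $\Psi_t(\theta)=\theta_t+H_t^{-1}N_t(\theta)$. The set $\mathcal U$ is the ball of radius $\delta$ for the norm $\|\theta\|_*=\max(\|k\|/\sqrt\delta,\|K\|)$. By Lemma 7, $\Psi$ is $C\sqrt\delta$-Lipschitz on $\mathcal U$ in this norm, and $\|\Psi(0)\|_*\le C\sigma/\sqrt\delta$. Hence $\Psi(\mathcal U)\subset C\sqrt\delta\,\mathcal U$.

For small $\delta$ and $\Lambda=0$, the map $\Psi$ therefore has a unique fixed point $\theta^*$ in $\mathcal U$, and $\|\theta^*\|\le C\sigma/\sqrt\delta$. At any $\theta\in\mathcal U$, the derivative of $J$ in the feasible direction $\Psi(\theta)-\theta$ is
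$$\sum_t\mathbb E\big[(B_ts_t+b_t)^\top H_t^{-1}(B_ts_t+b_t)\big].$$
It is positive unless $\theta=\theta^*$. Since $\mathcal U$ is compact, $\theta^*$ is the unique maximizer.

*Invariance.* Let $\theta\in\mathcal U$ and $0\prec\Lambda_t\preceq h^3I$. By Lemma 6, the eigenvalues of $\hat H_t$ lie in $[1/h,h]$. By Lemma 1,
$$\hat\theta_t-\Psi_t(\theta)=(\hat H_t^{-1}-H_t^{-1})N_t+\hat H_t^{-1}(\hat N_t-N_t).\tag{9}$$
The right-hand side is $O(\delta^2)$. So $\hat\theta\in C\sqrt\delta\,\mathcal U\subset c\,\mathcal U$ for small $\delta$. By Lemma 2 and induction, $\theta^i\in\mathcal U$ and $\Lambda_t^i\preceq h^3I$ for all $i$, and $\Lambda^i\to0$.

*Distance to the optimum.* For fixed $\sigma$ and $T$, the map $N$ is jointly continuous in $(\theta,\Lambda)$. We may therefore evaluate it at $\Lambda=0$, up to an error that vanishes as $i\to\infty$. Let
$$x=\limsup\|k^i-k^*\|,\qquad y=\limsup\|K^i-K^*\|,\qquad\rho=\sigma+\max(\|\theta^*\|,\limsup\|\theta^i\|).$$
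Since $N(\theta^*)=0$, Eqs. (3) and (9) with Lemmas 6 and 7 give
$$x\le C\rho(x+y)+C\rho\,\sigma^{2m-2},\qquad y\le Cx+C\rho(x+y)+C\sigma^{2m-2}.$$
Here $\rho\le2\delta$ and $C$ does not depend on $\delta$. Fixing $\delta$ small gives $x+y=O(\sigma^{2m-2})$. Consequently $\rho=O(\sigma)$, and the first inequality improves to $x=O(\sigma^{2m-1})$.

*The return.* Let $\theta^*+\Delta\theta$ be a limit point of the iterates. On the segment joining it to $\theta^*$ we have $\|s_t\|_2=O(\sigma)$, and Lemma 7 gives $b_t=O(\sigma^{2m-1})$ and $B_t=O(\sigma^{2m-2})$. The derivative of $J$ along the segment is thus
$$\sum_t\mathbb E\big[(B_ts_t+b_t)^\top(\Delta K_ts_t+\Delta k_t)\big]=O(T\sigma^{4m-2}).$$
Since $J(\pi^i)-J(\theta^i)\to0$, the theorem follows. ∎

Exploration cannot improve on $\theta^*$ in this region, because $\nabla_{\Sigma_t}J=\frac12\mathbb E\,\partial_{k_t}G_t\prec0$. As long as the policy stays in the region, replacing the quadratic V-Function by any other approximator therefore gains at most $O(\sigma^6)$ per time-step.

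## 6. Related Work

Small-noise expansions in stochastic control go back to Fleming (1971). Mohamed et al. (2020) show that the non-linear feedback law of the noise-free problem is $O(\sigma^4)$ from optimal, and stress that its linear part is not the LQR gain of the linearized system. Parunandi and Chakravorty (2019) report a third-order guarantee for that linear part and a second-order one for inexact gains. The order $\sigma^2$ of linearization is thus known, and Sec. 7 includes it only for comparison.

These works build the controller from the noise-free problem and compare it with the unrestricted optimum. We compare with the best linear policy, which separates the error of the algorithm from that of the policy class. Even by this measure, the noise-free controller can lose $\sigma^4$. For example, take $T=1$, $s_1\sim\mathcal N(0,\sigma^2)$ and $r_1=as^2-a^2/2$. Its linear part has return $0$, the best linear policy has $\sigma^4/2$, and the best policy has $3\sigma^4/2$. Pfrommer et al. (2023) give finite-sample stationarity guarantees for learned linear models, in a setting without process noise.

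Lemma 1 is a form of compatible function approximation (Sutton et al., 2000), which Pajarinen et al. (2019) connect to updates of the form (2). Compatibility does not remove the bias of bootstrapped targets. Wen et al. (2021) identify that bias as the derivative of the expected Bellman residual through the state-action distribution, and Eq. (8) is a finite-horizon version of their identity. Gözel (2026) computes such a bias in closed form for a partially observed linear system. To our knowledge, the order $\sigma^{2m}$ of the gradient bias on non-linear systems, and its dependence on the moments of the noise, have not been identified before.

The tools of Sec. 4 are classical. The scaling of cumulants in Lemma 4 goes back to James (1958), and the link between Appell polynomials and cumulants is developed by Giraitis and Surgailis (1986). The doubling of the order of accuracy for functionals of a projection is familiar in numerical analysis (Pierce and Giles, 2000), from which we borrow the word superconvergence.

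## 7. Tightness of the Bound

We now compute the loss on a family of scalar tasks. They are linear-quadratic problems whose state is observed in a curved coordinate.

### 7.1 A Family of Curved Tasks

Let $\psi:\mathbb R\to\mathbb R$ be smooth, equal to $2\log(1+x)$ near zero, affine near $\pm\infty$, and such that $\psi'\ge3/2$. Let $\varphi=\psi^{-1}$ and let $v$ be a polynomial. Let $w$ be centered, with unit variance, finite moments and infinite support. Constants in this section may depend on $v$ and on the distribution of $w$.

Take $T$ even. At each odd $t$, the state $s_t$ is a fresh copy of $\sigma w$, and
$$s_{t+1}=\varphi(s_t+a_t),\qquad r_t(s,a)=-\tfrac12a^2-v(s+a),\qquad r_{t+1}(s,a)=-\tfrac12a^2+v(\psi(s)).$$
Assumption 1 holds. The total reward is $-\frac12\sum_ta_t^2$, so $a\equiv0$ is optimal among all policies and the loss of $\pi$ is $-J(\pi)$. We start MOTO at $\theta^0=0$ and $\Lambda^0=1$.

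Let $e=v\circ\psi-\Pi(v\circ\psi)$ be the residual at an even time-step, and let $q(y)=e(\varphi(\sigma y))$. Define
$$I_0(g)=\mathbb E[g'(w)],\qquad I_1(g)=\mathbb E[w\,g'(w)],\qquad\zeta_\sigma=\sigma^{-2}\big(I_0(q),I_1(q)\big),$$
where in $\zeta_\sigma$ the fit is taken under the policy $a\equiv0$.

**Lemma 9.** *The vector $\zeta_\sigma$ is smooth in $\sigma$ up to $\sigma=0$. For small $\sigma$, every limit point of the loss of MOTO equals $\frac T4\sigma^2|\zeta_\sigma|^2(1+O(\sigma))$.*

**Proof.** At even time-steps $\hat H=1$ and $\hat\theta=0$, so these steps contribute nothing in the limit.

At an odd time-step put $u=(k/\sigma,K)$ and $Y=(s+a)/\sigma$, and restrict to $|u|\le1/2$ and $\Lambda\le8$. The fit is a regression on the powers of $X=2\varphi(\sigma Y)/\sigma$. This variable is smooth in $\sigma$ and equals $Y$ at $\sigma=0$, where the Gram matrix is invertible because $Y$ has infinite support. Subtracting from $v\circ\psi$ its Taylor polynomial of degree $m$ leaves $e$ unchanged. Hence $\sigma^{-m-1}q$ is a smooth function of $(y,u,\Lambda^{1/2},\sigma)$ with derivatives polynomially bounded in $y$, and the fitted polynomial has bounded coefficients.

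Up to a constant, $\hat Q(s,a)=-a^2/2-q((s+a)/\sigma)$. By Lemma 1, the rescaled greedy parameter is
$$\hat u=u-\frac{u+\zeta}{\hat H},\qquad\zeta=\sigma^{-2}\mathbb E[q'(Y)(1,w)],\qquad\hat H=1+\sigma^{-2}\mathbb E\,q''(Y).$$
Here $\zeta$, $\partial_u\zeta$ and $\hat H-1$ are $O(\sigma^{m-1})$, so $\hat u=O(\sigma)$. Lemma 2 with $h=2$ shows that the iterates stay in the restricted set and that $\Lambda^i\to0$. As $i\to\infty$,
$$|\hat u^i+\zeta_\sigma|\le C\sigma(|u^i|+|\zeta_\sigma|)+o(1).$$
Eq. (3) then gives $\limsup|u^i+\zeta_\sigma|=O(\sigma|\zeta_\sigma|)$. Each of the $T/2$ odd time-steps loses $\frac12\sigma^2(|u^i|^2+\Lambda^i)$, which completes the proof. ∎

From now on the policy is $a\equiv0$. Let $q_j$ be the function $q$ for $v(y)=y^j$. Let $\chi_j$ be the residual of $w^j$ after regression on $1,w,\dots,w^m$. Let $\ell_j$ be the coefficient of $x^{m+1}$ in $(2\log(1+x/2))^j$. For $1\le j\le m$ it is non-zero, with sign $(-1)^{m+1-j}$.

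Since $\sigma w=\psi(\sigma X/2)$ and $X\to w$ smoothly as $\sigma\to0$, a Taylor expansion gives
$$q_j=\ell_j\sigma^{m+1}\chi_{m+1}+O(\sigma^{m+2})\quad(1\le j\le m),\qquad q_j=\sigma^j\chi_j+O(\sigma^{j+1})\quad(j>m).\tag{10}$$
The remainders and their derivatives are polynomially bounded in $w$. As $q_j(w)$ is orthogonal to all fitted polynomials, we get for $1\le j,l\le m$
$$\mathbb E[q_j(w)\,w^l]=\sigma^{-l}\,\mathbb E[q_jq_l]=\ell_j\ell_l\,\mathbb E[\chi_{m+1}^2]\,\sigma^{2m+2-l}(1+O(\sigma)).\tag{11}$$

### 7.2 Gaussian Noise and Comparison to Linearized Dynamics

**Theorem 10.** *Let $w$ be Gaussian and $v(y)=y^2-y$. For every $m\ge2$, all limit points of the loss of MOTO equal $c_mT\sigma^{4m-2}(1+O(\sigma))$, where $c_m>0$ and $c_2=49/64$. The controller obtained by linearizing the dynamics and expanding the rewards to second order along the optimal trajectory loses $T\sigma^2/4$.*

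**Proof.** Gaussian integration by parts gives $I_0(q)=\mathbb E[wq]$ and $I_1(q)=\mathbb E[(w^2-1)q]$. We have $q=q_2-q_1$, $\mathbb Eq=0$ and $\mathbb E\chi_{m+1}^2=(m+1)!$. By Eq. (11),
$$I_0(q)=O(\sigma^{2m+1}),\qquad I_1(q)=(m+1)!\,\ell_2(\ell_2-\ell_1)\,\sigma^{2m}(1+O(\sigma)).$$
Lemma 9 gives the first claim with $c_m=\frac14[(m+1)!\,\ell_2(\ell_2-\ell_1)]^2$. This is positive because $\ell_1$ and $\ell_2$ have opposite signs. For $m=2$ they equal $1/12$ and $-1/2$.

The linearized transition is $s'=(s+a)/2$, and $v(\psi(x))=-2x+5x^2+O(x^3)$. At odd time-steps the Q-Function of the model is therefore $-\frac12a^2+\frac14(s+a)^2$ up to a constant. Its maximizer is $a=s$, which loses $\sigma^2/2$ at each of these steps. ∎

Fitting the linear model by regression does not help. Under any policy with $\mathbb Ea_t^2\le\sigma^2$, both fitted slopes equal $\mathbb E\varphi'(s_t+a_t)=1/2+O(\sigma)$. The optimal gain of the fitted model is then still $1+O(\sigma)$.

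### 7.3 Non-Gaussian Noise

**Theorem 11.** *Let the noise coordinates be distributed as $\sigma w$, and suppose that one of the first $2m+1$ moments of $w$ differs from that of $\mathcal N(0,1)$. Then there are a task satisfying Assumption 1 and a constant $c>0$ such that, for small $\sigma$, all limit points of the loss of MOTO are at least $cT\sigma^{4m-4}$.*

**Proof.** We use the tasks with $v(y)=y^j$ for $1\le j\le2m-1$. They are driven either by $w$ or by $(w-w')/\sqrt2$, where $w'$ comes from a second noise coordinate.

If $\zeta_\sigma$ is not $O(\sigma^{2m-2})$ for one of these tasks, then $|\zeta_\sigma|\ge c\sigma^{2m-3}$ by smoothness, and Lemma 9 concludes. Suppose instead that $I_0(q_j)$ and $I_1(q_j)$ are $O(\sigma^{2m})$ for all of them. We show that the first $2m+1$ moments are then Gaussian.

For $i\in\{0,1\}$, let $S_i$ be the polynomial of degree at most $m$ such that
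$$I_i(g)=\mathbb E[g(w)S_i(w)]\tag{12}$$
for all polynomials $g$ of degree at most $m$. For $m<j\le2m-1$, Eq. (10) forces $I_i(\chi_j)=0=\mathbb E[\chi_jS_i]$. So Eq. (12) holds up to degree $2m-1$.

By Taylor's formula, $q_1(y)=e(\varphi(\sigma y))$ is a polynomial of degree at most $2m-1$ plus a remainder that is $O(\sigma^{2m})$ along with its derivative. Hence
$$\mathbb E[q_1S_i]=I_i(q_1)+O(\sigma^{2m})=O(\sigma^{2m}).$$
If $S_i$ had degree $l\ge3$, Eq. (11) would make the left-hand side of exact order $\sigma^{2m+2-l}$. Therefore $\deg S_i\le2$.

The identity $I_0(wg)=\mathbb Eg+I_1(g)$ shows that the polynomial $A=wS_0-1-S_1$ is orthogonal to all polynomials of degree at most $2m-2$. We claim that $S_0=w$. Testing Eq. (12) on $1$ and $w$ shows that it suffices to prove $\deg S_0\le1$.

- If $m\ge3$, then $\deg A\le3\le2m-2$. So $A=0$ and $\deg S_0\le1$.
- If $m=2$ and $w$ is symmetric, then $S_0$ is odd, so $S_0=w$. Eq. (12) with $g=w^3$ then gives $\mathbb Ew^4=3$.
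- If $m=2$ and $w$ is arbitrary, the previous case applied to $(w-w')/\sqrt2$ gives $\mathbb Ew^4=3$. Write $\chi_3=w^3-\alpha_2w^2-\alpha_1w-\alpha_0$. The equations $I_0(\chi_3)=I_1(\chi_3)=0$ give $\alpha_1=3$ and $\alpha_2=\frac32\mathbb Ew^3$. Then $0=\mathbb E[w\chi_3]=-\frac32(\mathbb Ew^3)^2$. Thus $\mathbb Ew^3=0$, and the polynomial $w$ satisfies the equations defining $S_0$.

With $S_0=w$ we have $\deg A\le2\le2m-2$, so $A=0$ and $S_1=w^2-1$. Eq. (12) with $i=1$ and $g=w^j$ now reads
$$\mathbb Ew^{j+2}=(j+1)\,\mathbb Ew^j\qquad(0\le j\le2m-1).$$
This is the Gaussian moment recursion, which contradicts the hypothesis. ∎

For $m=2$ the loss is thus of order $T\sigma^4$, although the V-Function still has approximation error $O(\sigma^3)$. No analysis based on that error alone could have given Theorem 8.

## 8. Conclusion

Near a smooth local optimum with small Gaussian noise, MOTO's quadratic V-Function costs $\Theta(\sigma^6)$ per time-step in the worst case, while linearizing the dynamics can cost order $\sigma^2$. Under a contractive closed loop the bias does not accumulate over the horizon. It is also of smaller order than the $\sigma^4$ that the linear policy class itself can lose. A richer V-Function can matter at order $\sigma^4$ when the noise has a non-Gaussian third, fourth or fifth moment.

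The analysis does not cover hard torque limits or contacts, exploration much larger than the system noise, or finitely many rollouts. In particular, it remains open how many rollouts are needed before the sampling error falls below the bias computed here.

## Appendix A. Proof of Lemma 3

Let $\Phi_t=\partial_sf_t+\partial_af_t\,K_t$, evaluated along the trajectory. For $\|\theta\|\le\delta_0$ we have $\|\Phi_t\|_{\rm op}\le\bar\gamma$. The inequality
$$|s_{t+1}|\le\bar\gamma|s_t|+L_1\big(|k_t|+|\Lambda_t^{1/2}\xi_t|+|z_t|\big)$$
bounds $[s_t]_{0,p}$ uniformly in $t$.

We proceed by induction on $n$. By the chain rule, an $n$-th partial derivative of $s_{t+1}$ equals $\Phi_t$ times the same derivative of $s_t$, plus boundedly many products. The factors of these products are bounded quantities, derivatives of $s_t$ of order less than $n$, and derivatives of the coordinates $(\theta_t,\xi_t,z_t)$. Each differentiation index occurs in exactly one factor. Applying Hölder's inequality and summing over the indices, the induction hypothesis gives
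$$[s_{t+1}]_{n,p}\le\bar\gamma\,[s_t]_{n,p}+C_{n,p}.$$
Hence $s_t$ is tame, and so are $a_t$ and $\Phi_t$.

For $u>t$ we have $\partial_{k_t}s_u=\Phi_{u-1}\cdots\Phi_{t+1}\,\partial_af_t$. In each term of an $n$-th derivative of this product, at most $n$ factors are differentiated. Therefore
$$[\partial_{k_t}s_u]_{n,p}\le C_{n,p}(u-t)^n\bar\gamma^{\,u-t-n-1}=O(\tilde\gamma^{\,u-t})$$
for any fixed $\tilde\gamma\in(\bar\gamma,1)$. A derivative in an entry of $K_t$ is a derivative in an entry of $k_t$ multiplied by a coordinate of $s_t$, so it obeys the same bound. Finally,
$$G_t^\top=\partial_ar_t+\sum_{u>t}(\partial_sr_u+\partial_ar_u\,K_u)\,\partial_{k_t}s_u$$
is a sum of tame functions with geometric weights. ∎

## Appendix B. Proof of Lemma 7

By Eq. (1), $N_t$ is a smooth function of the four bounded quantities
$$\mathbb EG_t,\qquad\mathbb Es_t,\qquad\sigma^{-2}\mathrm{Cov}(G_t,s_t),\qquad\sigma^{-2}\mathrm{Cov}(s_t)\succeq\tfrac\mu2I.$$
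Define $N_t^\circ(\theta)=[b_t^\circ,B_t^\circ]$ by replacing each expectation with the value at $Z=0$, and each covariance with the leading term of Eq. (4).

Each replacement has error $O(\sigma)$. The constant is linear in finitely many seminorms of each function involved, and $\sum_i[\partial_iF]_{n,p}=[F]_{n+1,p}$. So the $\theta$-gradients of the four quantities also have error $O(\sigma)$ in $\ell^1$ norm. By tameness, the replacements and their gradients vary by $O(\|\theta\|)$ between $\theta$ and $0$. Consequently
$$N_t(0)=N_t^\circ(0)+O(\sigma),\qquad DN_t(\theta)[\Delta\theta]=DN_t^\circ(0)[\Delta\theta]+O(\rho\|\Delta\theta\|),\tag{13}$$
and $DN_t^\circ(0)[\Delta\theta]=O(\|\Delta\theta\|)$.

It remains to compute $N_t^\circ$ to first order. Let $\Gamma_t(s,\theta)=\partial_aQ_t^\theta(s,K_ts+k_t)$, and let $\bar s_t$ be the noise-free state. The state $s_t$ depends only on earlier noise, and $G_t$ depends on that noise only through $s_t$. Hence
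$$B_t^\circ=\partial_s\Gamma_t(\bar s_t,\theta),\qquad b_t^\circ=\Gamma_t(\bar s_t,\theta)-B_t^\circ\bar s_t.$$
Assumption 1 gives $\Gamma_t(s,0)=O(|s|^2)$, so $N_t^\circ(0)=0$.

For $u>t$, let $s_u(s,a)$ be the noise-free state reached from $(s,a)$ at time $t$. At $\theta=0$,
$$\nabla_{k_u}Q_t^\theta(s,a)=\Gamma_u(s_u(s,a),0),\qquad\nabla_{K_u}Q_t^\theta(s,a)=\Gamma_u(s_u(s,a),0)\,s_u(s,a)^\top.$$
Near $(s,a)=0$ these are $O(|(s,a)|^2)$ and $O(|(s,a)|^3)$ respectively. To first order in $\theta$, later parameters therefore do not affect $\partial_aQ_t^\theta(0,0)$, and later gains do not affect $\partial_s\partial_aQ_t^\theta(0,0)$.

The first fact gives $Db_t^\circ(0)[\Delta\theta]=-H_t\Delta k_t$. Since $\bar s_t=0$ whenever $k=0$, the second gives $DB_t^\circ(0)[\Delta\theta]=-H_t\Delta K_t+O(\|\Delta k\|)$. Integrating Eq. (13) along the segment from $\theta$ to $\theta'$ proves the lemma. ∎
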